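\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\T}{\mathcal{T}}
\newcommand{\GN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\GML}{\mathrm{GML}}
\newcommand{\AP}{\mathrm{AP}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\emb}{\mathrm{emb}}
\newcommand{\agg}{\mathrm{agg}}
\newcommand{\comb}{\mathrm{comb}}
\newcommand{\cls}{\mathrm{cls}}
\newcommand{\cut}{\mathord{\upharpoonright}}
\newcommand{\multiset}[1]{\{\mskip-6mu\{#1\}\mskip-6mu\}}
\newcommand{\tmod}[2]{\langle #1\rangle^{\ge #2}}

\title{A direct proof of the logical characterisation\\ of bounded template GNNs}
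\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Template graph neural networks ($\T$-GNNs) pass messages along the embeddings of patterns from a set $\T$. Luo and Virtema showed that bounded $\T$-GNNs define the same node classifiers as graded template modal logic $\GML(\T)$, by developing bisimulations and characteristic formulae for templates. We prove their theorem from the definitions, with one short induction in each direction: the output of a network is a function of finitely many formulae, and any finitely many formulae are functions of the output of a network. No bisimulations, characteristic formulae or weight matrices are used. The proof also closes a gap in the original simulation of formulae, which arises for templates with symmetries. It needs only one layer per level of modal depth, and the aggregation bound it gives cannot be lowered in general.
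\end{abstract}

\section{Introduction}

A graph neural network (GNN) computes in layers, and in each layer every node replaces its vector by a function of that vector and of the messages it receives \citep{scarselli,gilmer}. The nodes that such networks can tell apart are those that colour refinement tells apart \citep{morris,xu}. A finer question, that of uniform expressivity, is which node properties a single network can define on all graphs at once.

The answers are usually phrased in modal logic. \citet{hella} matched constant-time distributed algorithms with modal logics on graphs of bounded degree. \citet{barcelo} proved that the first-order properties expressible by aggregate-combine GNNs are those of graded modal logic. \citet{grau} obtained exact correspondences for \emph{bounded} networks, which count equal messages only up to a threshold.

\citet{lv} extended the bounded correspondence to networks that aggregate over embeddings of rooted patterns, called templates. Their main theorem says that, for every finite set $\T$ of templates, bounded $\T$-GNNs and the logic $\GML(\T)$ are equally expressive.\footnote{It consists of their Theorems 19 and 20. All our references and comments concern the arXiv version of February 2026.} \citet{dhn} have since given related characterisations of deep homomorphism and deep embedding networks.

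To turn a network into a formula, Luo and Virtema define a bounded template bisimulation and a family of characteristic formulae, in the tradition of \citet{otto}. They then use six propositions: networks are invariant under the bisimulation, so are formulae, bisimilarity has finite index, a pointed graph satisfies its characteristic formula, that formula defines its class, and every invariant class is definable. \citet{grau} take the same route for ordinary GNNs, as does the recent survey of \citet[Section~4.1]{survey} for max aggregation. For the converse, Luo and Virtema adapt the weight matrices of \citeauthor{barcelo} and verify them connective by connective.

\vspace{2mm}
\noindent\textbf{Our contributions.}
We give a self-contained proof of the whole theorem that needs none of these steps. The saving comes from never describing all that the logic can say about a node. We describe only the vector that the given network puts there. If each possible vector of one layer is defined by a formula, then template modalities applied to these formulae record all that the next layer can see (Theorem~\ref{thm:tologic}). Conversely, one layer can evaluate any finite list of modalities whose arguments are already known, and store the answers (Theorem~\ref{thm:tognn}).

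The converse requires some care, because messages must be invariant under the automorphisms of the template. The messages in the original proof need not be. We sum over the automorphism group, which raises the aggregation bound, and we show that this increase is unavoidable (Proposition~\ref{prop:sharp}).

The ingredients are known, and our contribution is to see that they suffice. Writing one formula for each state of a computation goes back at least to \citet{hella}. For GNNs it is used by \citet{benedikt}, with Presburger quantifiers, and by \citet{ahvonen}, for bounded automata and floating-point networks. These are the arguments closest to our proof of Theorem~\ref{thm:tologic}. That bounded networks produce only finitely many vectors is noted by \citet[Proposition~5]{grau}, and for max aggregation by \citet{survey}, although both go on to use characteristic formulae. Evaluating subformulae round by round is the method of \citet{hella} and \citet{barcelo}, and information-preserving updates are used by \citet{morris} and \citet{xu}. Summing over a group is a classical way to obtain invariants; see \citet{murphy} for its use in neural networks.

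\section{Preliminaries}

\noindent\textbf{Graphs.}
Fix propositions $\AP=\{p_1,\dots,p_d\}$ with $d\ge1$. A \emph{graph} $G=(V,E,\lambda)$ is finite and directed, and its labelling $\lambda\colon V\to\{0,1\}^d$ gives the truth values of the propositions. A \emph{pointed graph} is a pair $(G,v)$ with $v\in V$.

\vspace{2mm}
\noindent\textbf{Features.}
A \emph{feature} is any function $x$ on pointed graphs, and a \emph{classifier} is a feature with values in $\{0,1\}$. We write $x(v)$ for $x(G,v)$. We say that $x$ \emph{determines} $y$ if $y=F\circ x$ for some function $F$, the same for all graphs. This relation is transitive.

\vspace{2mm}
\noindent\textbf{Multisets.}
Multisets are finite. The multiset $h(M)$ results from applying $h$ to each element of $M$, keeping repetitions. For $c\ge1$, the multiset $M\cut c$ keeps $\min(c,t)$ copies of an element that occurs $t$ times in $M$. A function $\agg$ on multisets is \emph{$c$-bounded} if $\agg(M)=\agg(M\cut c)$ for all $M$. It is then $c'$-bounded for every $c'\ge c$.

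\section{Template GNNs}

We recall the model of \citet{lv}.

\begin{definition}[Templates and embeddings]
A \emph{template} $T$ has nodes $0,\dots,n$, with root $0$, and two disjoint sets $E^+$ and $E^-$ of ordered pairs of nodes. An \emph{embedding} of $T$ into $(G,v)$ is an injection $f\colon\{0,\dots,n\}\to V$ with $f(0)=v$ that sends the pairs in $E^+$ to edges and the pairs in $E^-$ to non-edges. The set of these embeddings is $\emb(T,v)$. The group $\Aut(T)$ consists of the permutations of $\{0,\dots,n\}$ that fix $0$ and preserve both $E^+$ and $E^-$.
\end{definition}

The letter $n$ always denotes the number of non-root nodes of the template at hand. For a feature $x$ and an embedding $f$, put
\[
x_f:=\bigl(x(f(1)),\dots,x(f(n))\bigr),\qquad
M_T^x(v):=\multiset{x_f\mid f\in\emb(T,v)}.
\]
We regard $n$-tuples as functions on $\{1,\dots,n\}$. For each $\alpha\in\Aut(T)$, the map $f\mapsto f\circ\alpha$ permutes $\emb(T,v)$, and $x_{f\circ\alpha}=x_f\circ\alpha$.

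\begin{definition}[Template GNN]\label{def:gnn}
Let $\T$ be a set of templates. An \emph{aggregator} $(T,h,\agg)$ consists of
\begin{itemize}
\item a template $T\in\T$;
\item a \emph{message function} $h\colon(\R^d)^n\to\R^d$ that is \emph{invariant}, meaning that $h(a\circ\alpha)=h(a)$ for all tuples $a$ and all $\alpha\in\Aut(T)$;
\item a function $\agg$ from multisets over $\R^d$ to $\R^d$.
\end{itemize}
Its \emph{output} on an $\R^d$-valued feature $x$ is the feature $v\mapsto\agg(h(M^x_T(v)))$. A \emph{layer} consists of $m\ge0$ aggregators and a function $\comb\colon(\R^d)^{m+1}\to\R^d$. It transforms $x$ into $\comb(x,y_1,\dots,y_m)$, where $y_1,\dots,y_m$ are the outputs of its aggregators on $x$.

A \emph{$\T$-GNN} $\GN$ is a sequence of $L\ge0$ layers together with a function $\cls\colon\R^d\to\{0,1\}$. Starting from $\lambda^0:=\lambda$, the layers produce features $\lambda^1,\dots,\lambda^L$, and $\GN$ computes the classifier $\cls\circ\lambda^L$. A layer or network is \emph{$c$-bounded} if all its functions $\agg$ are, and \emph{bounded} if this holds for some $c$.
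\end{definition}

Our $h$ is the template aggregation function $\agg_T$ of Luo and Virtema, and its invariance is required by their Definition~4. As in their paper, the functions are otherwise arbitrary. They give all layers the same number of aggregators, which can be arranged by adding constant aggregators that $\comb$ ignores.

\section{Graded Modal Logic and Template GNNs}

Throughout this section, $\T$ is a finite set of templates, $L\ge0$ and $c\ge1$.

\subsection{The logic}

The formulae of $\GML(\T)$ are built from $\AP$ using $\neg$, $\wedge$ and the \emph{modal formulae}
\[
\tmod{T}{k}(\psi_1,\dots,\psi_n),\qquad T\in\T,\ k\ge1.
\]
A \emph{witness} for this formula at $v$ is an $f\in\emb(T,v)$ such that $\psi_i$ holds at $f(i)$ for $1\le i\le n$. The formula holds at $v$ if it has at least $k$ witnesses there. The \emph{modal depth} of a formula is the nesting depth of its modalities, and its \emph{counting bound} is the largest $k$ in it (or $0$ if there is none). Let $\GML_{l,c}(\T)$ be the set of formulae of modal depth at most $l$ and counting bound at most $c$. This set is closed under Boolean combinations.

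We view a formula as a classifier, and a finite set $\Phi$ of formulae as the feature that lists their truth values. A network and a formula \emph{capture} each other if they are the same classifier.

The only fact about logic that we need is disjunctive normal form. If a finite set $\Phi$ determines a feature $x$, then $x$ is given by a truth table over $\Phi$. So $x$ has finite range, and each condition $x(v)=a$ is expressed by a Boolean combination of $\Phi$, namely the disjunction of the rows with value $a$. We denote this formula by $[x=a]$.

\subsection{The two translations}

\begin{theorem}\label{thm:tologic}
Every $c$-bounded $\T$-GNN with $L$ layers is captured by a formula of $\GML_{L,c}(\T)$.
\end{theorem}

\begin{proof}
We show by induction on $l\le L$ that some finite $\Phi_l\subseteq\GML_{l,c}(\T)$ determines $\lambda^l$. The required formula is then $[\cls\circ\lambda^L=1]$.

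Take $\Phi_0:=\AP$. Suppose that $\Phi_l$ determines $x:=\lambda^l$, so that the range $X$ of $x$ is finite. Obtain $\Phi_{l+1}$ by adding to $\Phi_l$ the finitely many formulae
\[
\tmod{T}{k}\bigl([x=a_1],\dots,[x=a_n]\bigr),\qquad T\in\T,\quad 1\le k\le c,\quad a\in X^n.
\]
Such a formula says that the tuple $a$ occurs at least $k$ times in $M:=M_T^x(v)$. Hence $\Phi_{l+1}$ determines $M\cut c$, for each $T$.

Let $(T,h,\agg)$ be an aggregator of layer $l+1$. A message that has fewer copies in $h(M\cut c)$ than in $h(M)$ comes from a tuple that was capped, so it still has at least $c$ copies. As $\agg$ is $c$-bounded, it follows that
\[
\agg(h(M))=\agg(h(M\cut c)).
\]
Thus $\Phi_{l+1}$ determines $x$ and the output of every aggregator, and therefore it determines $\lambda^{l+1}$.
\end{proof}

For the converse, let $\gamma$ be the largest order of a group $\Aut(T)$ with $T\in\T$ (or $1$ if $\T$ is empty), and put $C:=(c-1)\gamma+1$. We identify a number $t$ with the vector $(t,\dots,t)\in\R^d$, and compare vectors coordinatewise.

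\begin{theorem}\label{thm:tognn}
Every $\varphi\in\GML_{L,c}(\T)$ is captured by a $C$-bounded $\T$-GNN with $L$ layers.
\end{theorem}

\begin{proof}
We show by induction on $l$ that, for every finite $\Phi\subseteq\GML_{l,c}(\T)$, some sequence of $l$ layers, all $C$-bounded, produces an $\N^d$-valued feature $\lambda^l$ that determines $\Phi$. For $l=L$ and $\Phi=\{\varphi\}$, this gives a function $\cls$ with $\varphi=\cls\circ\lambda^L$.

For $l=0$, the input labelling determines $\Phi$. Now let $\Phi\subseteq\GML_{l+1,c}(\T)$, and let $\mu_1,\dots,\mu_m$ be the modal subformulae of its members. Their arguments lie in $\GML_{l,c}(\T)$. By induction, $l$ layers produce an $\N^d$-valued feature $x$ that determines these arguments and $\AP$. It suffices to find, for each $j$, a $C$-bounded aggregator whose output $y_j$ on $x$ is the truth value of $\mu_j$. Indeed, we can then append these bits to $x$:
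\[
\comb(x,y_1,\dots,y_m):=2^m x+\sum_{j=1}^m2^{j-1}y_j .
\]
The result is $\N^d$-valued and determines $x$ and all $y_j$. So it determines every Boolean combination of $\AP$ and the $\mu_j$, and hence $\Phi$.

Let $\mu_j=\tmod{T}{k}(\psi_1,\dots,\psi_n)$ and $g:=|\Aut(T)|$. Since $x$ determines each $\psi_i$, there is a set $B\subseteq(\R^d)^n$ such that, in any graph, an embedding $f$ is a witness exactly when $x_f\in B$. Define
\[
h(a):=\bigl|\{\alpha\in\Aut(T)\mid a\circ\alpha\in B\}\bigr|.
\]
This function is invariant because $\Aut(T)$ is a group. If $\mu_j$ has $w$ witnesses at $v$, then
\begin{equation}\label{eq:count}
\sum_{f\in\emb(T,v)}h(x_f)
=\sum_{\alpha\in\Aut(T)}\bigl|\{f\in\emb(T,v)\mid f\circ\alpha\text{ is a witness}\}\bigr|
=gw .
\end{equation}
So $\mu_j$ holds at $v$ exactly when the messages sum to at least $K:=(k-1)g+1$. Let $\agg(M)$ be $1$ if the sum of $M\cut K$ is at least $K$, and $0$ otherwise. This function is $K$-bounded, and $K\le C$. The messages are natural numbers, so capping either leaves their sum unchanged or leaves $K$ copies of a positive integer. In neither case does it affect the test, and the output is the truth value of $\mu_j$.
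\end{proof}

\begin{corollary}\label{cor:main}
Bounded $\T$-GNNs and $\GML(\T)$ define the same classifiers. If $c=1$ or $\gamma=1$, then $c$-bounded $\T$-GNNs with $L$ layers define exactly the classifiers of $\GML_{L,c}(\T)$.
\end{corollary}

\begin{proof}
Combine the two theorems, noting that $C=c$ in the two special cases.
\end{proof}

\noindent\textbf{Relation to the original statements.}
Theorem~\ref{thm:tologic} is Theorem~19 of \citet{lv}. If the depth and the counting bound are to be attained exactly, conjoin $\neg(\psi\wedge\neg\psi)$ for any $\psi$ that attains them. Their Theorem~20 asks for a bounded network whose number of layers is the syntactic depth of $\varphi$. Syntactic depth is at least modal depth, so this is a case of Theorem~\ref{thm:tognn}.

Their simulation begins by re-encoding the input labels in a larger dimension. Theorem~\ref{thm:tognn} does not need this. The proof of Theorem~\ref{thm:tologic} covers such networks unchanged, since it never uses the dimension and asks of $\lambda^0$ only that $\AP$ determine it.

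\subsection{Symmetric templates}

The proof of the characterisation is now complete. This subsection explains why it sums over $\Aut(T)$.

In the original simulation, an embedding sends $1$ if it is a witness and $0$ otherwise. This message function is not always invariant. For an undirected triangle $T$ and the formula $\tmod{T}{2}(p_1,p_2)$, exchanging the two non-root nodes can turn a witness into a non-witness. Equation~\eqref{eq:count} repairs that construction as well: sum its message function over $\Aut(T)$, replace each threshold $k$ by $K$, and cap at $C$ in place of $c$. No choice of messages would allow the cap $c$ to be kept, because $C$ is optimal for complete templates.

\begin{proposition}\label{prop:sharp}
Let $1\le n\le d$ and $c\ge2$. Let $T$ be the template on $\{0,\dots,n\}$ with $E^+=\{(i,j)\mid i\ne j\}$ and $E^-=\emptyset$, so that $|\Aut(T)|=n!$. No $((c-1)\,n!)$-bounded $\{T\}$-GNN captures $\tmod{T}{c}(p_1,\dots,p_n)$.
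\end{proposition}

\begin{proof}
Form $G_s$ by gluing $s$ copies of $T$ at their root $v$. No proposition holds at $v$, and exactly $p_i$ holds at each copy of a node $i\ge1$. The image of every embedding of $T$ is one of the $s$ copies. Hence the formula has $s$ witnesses at $v$, and it separates $(G_{c-1},v)$ from $(G_c,v)$.

Run a $((c-1)\,n!)$-bounded network on these two graphs. We claim that after each layer there are vectors $a_0,\dots,a_n$ such that every copy of node $i$, in either graph, carries $a_i$. This holds at the start. Assume it for one layer, and let $h$ be a message function of the next. By invariance, $h$ does not depend on the order of its arguments. In either graph, a copy of $i\ge1$ therefore receives $n!$ copies of the message $h((a_j)_{j\ne i})$. The root of $G_s$ receives $s\cdot n!$ copies of $h(a_1,\dots,a_n)$, and after capping this multiset is the same for $s=c-1$ and $s=c$. This proves the claim, so the network classifies the two roots alike.
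\end{proof}

\section{Conclusions and Future Work}

The equivalence of bounded $\T$-GNNs and $\GML(\T)$ rests on two counting facts. The capped multiset of tuples fixes the capped multiset of messages, and summing over $\Aut(T)$ counts every witness $|\Aut(T)|$ times. The template bisimulation and template Weisfeiler--Leman algorithm of Luo and Virtema remain useful for proving inexpressibility, but the characterisation does not depend on them.

\vspace{2mm}
\noindent\textbf{Open questions.}
We leave two matters aside.
\begin{itemize}
\item In Theorem~\ref{thm:tologic}, the evident bound on $|\Phi_{l+1}|$ is exponential in $|\Phi_l|$. How large must the formula be when the functions of the network are given as small feedforward networks?
\item Luo and Virtema ask for a logic for unbounded $\T$-GNNs. For ordinary GNNs with rational weights and eventually constant activations, \citet{benedikt} obtain finite ranges without bounded aggregation. For which classes of message functions does the induction of Theorem~\ref{thm:tologic} give an exact match with a Presburger extension of $\GML(\T)$?
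\end{itemize}

\end{document}
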